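# Shift Strategies for Monotone Nonsmooth Systems at a Fixed Smoothing Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Biegler replace the max operator in a nonsmooth program by a smoothed max with a shift, and then drive the smoothing factor to zero. We ask whether the shift alone can remove the smoothing error. For solvable systems whose equations define a maximal monotone relation, and for even smoothing densities, we show that adding the current residual to the shift drives the residual to zero at every fixed smoothing factor. The undamped iterates converge to a solution on all such systems, from all admissible initial shifts, if and only if the density has infinite variance. The square root function therefore always succeeds, while the neural network function can diverge. Every even density succeeds on affine or strictly feasible systems. With damping, the residual converges linearly on polyhedral systems. For affine systems and the square root function, one Newton step per shift update suffices, and the Newton matrices converge to a nonsingular matrix even at degenerate solutions.

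## 1 Introduction

Our subject is the system

$$c(x,y,q)=0,\qquad y=\max(0,x), \tag{1}$$

where $x,y\in\mathbb R^n$ and $q\in\mathbb R^{n_q}$. It is the constraint system of the nonsmooth programs studied by Wang and Biegler [19]. Given a smoothed max function $m$ with smoothing factor $\epsilon>0$, they replace (1) by

$$c(x,y,q)=0,\qquad y-m(x)+p=0, \tag{2}$$

with a shift $p\in\mathbb R^n$. Their Bounding Algorithm [19, 20] sends $\epsilon$ to zero while switching each $p_j$ between the ends of an interval. They also observe that a suitable shift cancels the smoothing error, and an optional initialization in [19] sets $p$ once to the residual $y-\max(0,x)$.

This leads to the question studied here. *Can the correct shift be found without reducing $\epsilon$?* We analyze the update

$$p^{k+1}=p^k+\alpha\big(y^k-\max(0,x^k)\big),\qquad 0<\alpha\le 1, \tag{3}$$

where $(x^k,y^k)$ solves (2) with $p=p^k$. All subproblems then have the same nonlinear map and differ only in a constant term.

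For monotone systems and even densities (Assumptions 1.1 and 1.4), the residual always tends to zero. Whether the undamped iterates always converge is decided by the variance of the density (Theorems 3.2 and 3.3). This separates the two smoothing functions of [19], which have identical convergence theorems there.

The results concern system (1). They cover convex programs whose optimality conditions have this form. For a nonconvex program over (1), they give exactly feasible points when the design variables are fixed and the remaining system meets the hypotheses of Theorem 3.2. They make no claim about stationarity for such programs.

The rest of this section collects background. Section 2 states the algorithms, Section 3 analyzes them, and Section 4 gives three examples.

### 1.1 Preliminaries

Scalar functions, products and quotients act on vectors componentwise, and $\|\cdot\|$ is the Euclidean norm. Write $x_+=\max(0,x)$ and $x_-=\max(0,-x)$. Set $G=y$, $H=y-x$ and

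$$\mathcal M=\{(y,\,y-x)\mid c(x,y,q)=0\text{ for some }q\}.$$

Then (1) asks for $(G,H)\in\mathcal M$ with $0\le G\perp H\ge0$. We denote its solution set by $X^*=\{x\mid (x_+,x_-)\in\mathcal M\}$.

Any pair $(G,H)$ is determined by $x=G-H$ and the *residual* $r=\min(G,H)$, since $G=x_++r$ and $H=x_-+r$. Expanding the product gives, for any other pair $(G',H')$,

$$\langle G-G',H-H'\rangle=\langle r,\,r+|x|-G'-H'\rangle-\langle x_+,H'\rangle-\langle x_-,G'\rangle+\langle G',H'\rangle. \tag{4}$$

In particular, for $x^*\in X^*$,

$$\langle G-x^*_+,\,H-x^*_-\rangle\le\langle r,\,r+|x|-|x^*|\rangle. \tag{5}$$

A set of pairs is *monotone* if $\langle G-G',H-H'\rangle\ge0$ for any two of its members. It is *maximal monotone* if no larger set is monotone.

**Assumption 1.1.** *The set $\mathcal M$ is maximal monotone, and $X^*\neq\emptyset$.*

Examples are solvable complementarity problems $H=F(G)$ with $F$ continuous and monotone on $\mathbb R^n$, and the KKT systems of solvable linear and convex quadratic programs. We assume neither strict feasibility, strict complementarity nor boundedness of $X^*$.

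**Theorem 1.2.** *(Minty, [11]) Every monotone set lies in a maximal monotone set. A set is maximal monotone if and only if it equals $\{(G,H)\mid G-H=N(G+H)\}$ for a nonexpansive map $N:\mathbb R^n\to\mathbb R^n$.*

Hence every maximal monotone set is closed, and it arises from (1) with the Lipschitz function $c=x-N(2y-x)$. If it is affine, it has dimension $n$.

**Theorem 1.3.** *(Error bound, [14]) If $\mathcal M$ is a finite union of convex polyhedra and $X^*\ne\emptyset$, there is a constant $C$ such that*

$$\operatorname{dist}(x,X^*)\le C\|r\| \tag{6}$$

*for all $(G,H)\in\mathcal M$ with $\|r\|$ sufficiently small.*

This is Robinson's upper Lipschitz theorem for the polyhedral multifunction $r\mapsto\{x\mid(x_++r,x_-+r)\in\mathcal M\}$.

### 1.2 Previous Work on Smoothing and Shifting

Chen and Mangasarian [4] introduced the smoothing functions used here. Smoothing Newton methods, such as that of Chen, Qi and Sun [6], reach exact solutions by letting $\epsilon\to0$. The unshifted system forces $G,H>0$, so it has no solution without strict feasibility. One remedy is a vanishing regularization term, as used by Sun [18].

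Exact solution at a fixed parameter is known for multiplier and proximal methods. These include Polyak's modified barrier method [13], the smooth multiplier methods of Eckstein and Ferris [8], and the logarithmic-quadratic method of Auslender, Teboulle and Ben-Tiba [1]. The last already handles monotone problems without a bounded solution set. These methods rebuild the nonlinear term around the current estimate of the solution. Update (3) leaves that term unchanged and adds no proximal term.

Shifts of both complementary variables also occur in interior methods. Cartis and Yan [3] use them to predict active sets. Gill and Zhang [9] and Rojas, Aguilar and Bugarin [15] use them in penalty-barrier formulations.

In form, (3) is a defect correction in the sense of Stetter [17]. It is also related to the modulus iteration of van Bokhoven [2] and to Peaceman–Rachford splitting [10], as Section 2.3 explains. We know of no earlier convergence analysis of (3) at fixed $\epsilon$.

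Our proofs borrow two techniques. The first is the Bregman distance argument for nonlinear proximal methods [5, 7]. The second, used in Section 3.4, is to update with the residual at an inexact point, as in hybrid proximal methods [12, 16].

### 1.3 Smoothing Functions and Their Errors

**Assumption 1.4.** *The probability density $\delta$ on $\mathbb R$ is continuous, positive and even, and $\int|\zeta|\delta(\zeta)\,d\zeta<\infty$.*

Fix $\epsilon>0$. With the scaling of [19], define

$$m(\xi)=\int\max(0,\xi-\epsilon\zeta/2)\,\delta(\zeta)\,d\zeta,\qquad t=m(0).$$

The number $t$ is written $\kappa\epsilon/2$ in [19]. The derivative $m'$ increases strictly from $0$ to $1$. Evenness gives $m(\xi)-m(-\xi)=\xi$ and $m'(0)=1/2$. The smoothing error is therefore

$$g(\xi)=m(\xi)-\xi_+=m(-|\xi|).$$

It decreases from $t$ to $0$ as $|\xi|$ grows. Define $\chi:(0,t]\to[0,\infty)$ by $\chi(g(\xi))=|\xi|$. For $p,p'\in(0,t]^n$, define the Bregman distance

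$$D(p,p')=\sum_{j=1}^n\int_{p'_j}^{p_j}\big(\chi(p'_j)-\chi(s)\big)\,ds. \tag{7}$$

**Proposition 1.5.** *Under Assumption 1.4, the following statements hold.*

1. *$D(p,p')\ge\|p-p'\|^2+\sum_j\omega(|p_j-p'_j|)$ for a nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(\tau)>0$ for $\tau>0$. Moreover, $D(\cdot,p')-\|\cdot\|^2$ is convex.*
2. *$D(p,p')=D(p,\hat p)+D(\hat p,p')+\langle\hat p-p,\,\chi(\hat p)-\chi(p')\rangle$.*
3. *$D(g(x),g(x'))\le\frac14\|x-x'\|^2$.*
4. *$\int_0^t\chi(s)\,ds=\infty$ if and only if $\delta$ has infinite variance.*

*Proof.* It suffices to take $n=1$. The function $-\chi'(s)=1/m'(-\chi(s))$ is strictly decreasing and equals $2$ at $s=t$. This gives the convexity in Item 1.

Next, $D(p,p')$ is the integral of $-\chi'(s)|p-s|$ over the interval between $p$ and $p'$. Let $\tau=|p-p'|$. On the middle third of that interval, $s\le t-\tau/3$ and $|p-s|\ge\tau/3$. Item 1 follows with $\omega(\tau)=\frac{\tau^2}{9}\big(-\chi'(t-\tau/3)-2\big)$.

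Item 2 follows by splitting the integral (7) at $\hat p$. For Item 3, the substitution $s=g(v)$ gives

$$D(g(x),g(x'))=\int_{|x'|}^{|x|}(v-|x'|)\,m'(-v)\,dv\le\tfrac14(|x|-|x'|)^2.$$

For Item 4, Tonelli's theorem gives $\int_0^t\chi=\int_0^\infty g=\frac{\epsilon^2}{16}\int\zeta^2\delta(\zeta)\,d\zeta$. □

Both functions considered in [19] satisfy Assumption 1.4.

- The square root function $m(\xi)=\frac12\big(\xi+\sqrt{\xi^2+\epsilon^2}\big)$ has $t=\epsilon/2$, $m(\xi)m(-\xi)=t^2$ and $\chi(s)=t^2/s-s$. Its density has infinite variance.
- The neural network function $m(\xi)=\frac\epsilon2\log(1+e^{2\xi/\epsilon})$ comes from the logistic density, which has finite variance.

## 2 Solution Strategies

This section shows that the shifted systems are solvable, and states two algorithms based on them.

### 2.1 The Shifted Formulation of Problem (1)

In terms of $\mathcal M$, system (2) reads

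$$\big(m(x)-p,\ m(-x)-p\big)\in\mathcal M. \tag{8}$$

The residual of this pair is $r=g(x)-p$. Each $x^*\in X^*$ solves (8) for the *exact shift* $p^*=g(x^*)$.

**Proposition 2.1.** *Under Assumptions 1.1 and 1.4, system (8) has a unique solution $x(p)$ for every $p\in(0,t]^n$, and $x(p)$ is continuous in $p$.*

*Proof.* Put $a(\xi)=m(\xi)+m(-\xi)$. By Theorem 1.2, (8) is equivalent to $x=T(x)$, where $T(x)=N(a(x)-2p)$. Since $|a'|<1$, we have $\|T(x)-T(x')\|<\|x-x'\|$ for $x\ne x'$. This proves uniqueness.

Take $x^*\in X^*$, so that $x^*=N(|x^*|)$. For arbitrary $x$, let $(G,H)$ be the pair in (8). By (5) and $|r_j|\le t$,

$$\begin{aligned}\|T(x)-x^*\|^2-\|x-x^*\|^2&\le\big\|G+H-|x^*|\big\|^2-\|G-H-x^*\|^2\\&=4\langle G-x_+^*,H-x_-^*\rangle\\&\le K+4\sum_j|x_j|\big(g(x_j)-p_j\big),\end{aligned}$$

where $K$ is independent of $x$ and $p$. The last expression tends to $-\infty$ as $\|x\|\to\infty$, uniformly for $p$ in compact subsets of $(0,t]^n$.

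Hence $T$ maps a sufficiently large ball about $x^*$ into itself, and Brouwer's theorem gives a solution. The same estimate shows that $x(p)$ is locally bounded. Together with uniqueness, this gives continuity. □

### 2.2 Shift Algorithms for Problem (1)

> **Shift Algorithm**
>
> Choose $\epsilon>0$, a damping factor $\alpha\in(0,1]$ and $p^0\in(0,t]^n$. For $k=0,1,\dots$:
>
> *Step 1:* Solve (8) with $p=p^k$ to obtain $x^k$ and the pair $(G^k,H^k)$.
>
> *Step 2:* Set $r^k=\min(G^k,H^k)$ and $p^{k+1}=p^k+\alpha r^k$.

The algorithm is well defined, because $p^{k+1}=(1-\alpha)p^k+\alpha g(x^k)\in(0,t]^n$.

For the square root function, the second equation in (2) is equivalent to $(G+p)(H+p)=t^2$ with both factors positive. When $\mathcal M$ is affine, with direction space $L$, we can replace Step 1 by a single Newton step on this equation.

> **Newton Shift Algorithm**
>
> Choose $\epsilon>0$, $\alpha\in(0,1]$ and $(G^0,H^0)\in\mathcal M$ such that $p^0:=m(G^0-H^0)-G^0>0$. For $k=0,1,\dots$:
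>
> *Step 1:* Set $r^k=\min(G^k,H^k)$, $\rho^k=r^k/(p^k+r^k)$ and $\alpha_k=\min\{\alpha,\ 1/(1+10\|\rho^k\|)\}$.
>
> *Step 2:* Set $p^{k+1}=p^k+\alpha_kr^k$.
>
> *Step 3:* With $A'=G^k+p^{k+1}$ and $B'=H^k+p^{k+1}$, find $(\Delta G,\Delta H)\in L$ such that
> $$B'\Delta G+A'\Delta H=t^2-A'B'. \tag{9}$$
>
> *Step 4:* Set $(G^{k+1},H^{k+1})=(G^k+\Delta G,\ H^k+\Delta H)$.

Since $p^0=g(x^0)-r^0$, any point of $\mathcal M$ with $r^0\le0$ is an admissible start. For a linear complementarity problem $H=MG+b$, the point $(0,b)$ is admissible for every $\epsilon$.

### 2.3 Relation to the Modulus Iteration

We have $2g(x)=a(x)-|x|$. For $\alpha=1$, the Shift Algorithm is therefore

$$x^{k+1}=N\big(|x^k|+a(x^{k+1})-a(x^k)\big).$$

As $\epsilon\to\infty$, the derivative $a'$ tends to zero on bounded sets. The formal limit is $x^{k+1}=N(|x^k|)$, the modulus or Peaceman–Rachford iteration [2, 10]. That iteration can cycle on monotone problems (Example 4.2). At finite $\epsilon$, the term $\omega$ in Proposition 1.5 rules out such cycles.

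## 3 Convergence Analysis

The analysis rests on the fact that the distance (7) from $p^k$ to every exact shift is nonincreasing. Sections 3.1–3.3 treat the Shift Algorithm, Section 3.4 treats its Newton version, and Section 3.5 passes to semidefinite systems.

### 3.1 Global Convergence

Write $D_k=D(p^k,g(x^k))$. Proposition 1.5 gives $D_k\ge\|r^k\|^2$.

**Lemma 3.1.** *Let Assumptions 1.1 and 1.4 hold. For every $x^*\in X^*$, with $p^*=g(x^*)$,*

$$D(p^{k+1},p^*)\le D(p^k,p^*)-\alpha\big(D_k-\alpha\|r^k\|^2\big). \tag{10}$$

*If $\|x^k-x^*\|\le C\|r^k\|$, then also*

$$D(p^k,p^*)\le(1+C/2)^2D_k. \tag{11}$$

*Proof.* Item 2 of Proposition 1.5, with $\hat p=g(x^k)$, gives

$$D(p^k,p^*)=D_k+D(g(x^k),p^*)+\langle r^k,|x^k|-|x^*|\rangle. \tag{12}$$

By monotonicity and (5), the last term is at least $-\|r^k\|^2$. Thus

$$D(g(x^k),p^*)\le D(p^k,p^*)-D_k+\|r^k\|^2.$$

The convexity in Item 1 gives

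$$D(p^{k+1},p^*)\le(1-\alpha)D(p^k,p^*)+\alpha D(g(x^k),p^*)-\alpha(1-\alpha)\|r^k\|^2.$$

Combining these two inequalities proves (10).

Under the additional hypothesis, Item 3 and the Cauchy–Schwarz inequality bound the last two terms of (12) by $(C^2/4+C)\|r^k\|^2$. This proves (11). □

**Theorem 3.2.** *Let Assumptions 1.1 and 1.4 hold. For every $\epsilon>0$, $\alpha\in(0,1]$ and $p^0\in(0,t]^n$, the Shift Algorithm gives $r^k\to0$. Moreover, $x^k$ converges to some $\bar x\in X^*$, and $p^k\to g(\bar x)$, under any one of the following conditions:*

1. *the density has infinite variance;*
2. *$\mathcal M$ contains a pair with $G'>0$ and $H'>0$;*
3. *$\mathcal M$ is affine.*

*Proof.* Summing (10) shows that $D_k-\alpha\|r^k\|^2\to0$. This quantity is at least $\sum_j\omega(|r_j^k|)$. Hence $r^k\to0$, and then $D_k\to0$.

Suppose that $\{x^k\}$ is bounded, and let $\bar x$ be an accumulation point. Since $\mathcal M$ is closed and $r^k\to0$, we have $\bar x\in X^*$. Along the corresponding subsequence, $p^k=g(x^k)-r^k\to g(\bar x)$. By (10), $D(p^k,g(\bar x))$ is nonincreasing, so it tends to zero along the whole sequence. Thus $p^k\to g(\bar x)$, and Proposition 2.1 gives $x^k\to\bar x$. It remains to prove boundedness in each case.

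*Case 1.* Fix an exact shift $p^*$. Each summand of $D(p^k,p^*)$ lies between $0$ and $D(p^0,p^*)$. By Item 4 of Proposition 1.5, the $j$th summand tends to infinity as $p_j\to0$. So the components of $p^k$ are bounded away from zero. The same holds for $g(x^k)=p^k+r^k$ when $k$ is large, and $\{x^k\}$ is bounded.

*Case 2.* Let $\lambda>0$ be the smallest entry of $(G',H')$. Monotonicity, (4) and $r^k\le g(x^k)$ give

$$0\le K+\sum_j|x_j^k|\big(g(x_j^k)-\lambda\big)$$

for a constant $K$. This bounds $\{x^k\}$.

*Case 3.* Let $\tilde x^k$ be a point of $X^*$ nearest to $x^k$. By Theorem 1.3, $\|x^k-\tilde x^k\|\le C\|r^k\|$ for large $k$. For such $k$ and all $l\ge k$, (10) and (11) give

$$\|p^l-g(\tilde x^k)\|^2\le D(p^k,g(\tilde x^k))\le(1+C/2)^2D_k.$$

Hence $\{p^k\}$ is a Cauchy sequence.

Suppose that $\{x^k\}$ is unbounded. Along a subsequence, $\|\tilde x^k\|\to\infty$ and $\tilde x^k/\|\tilde x^k\|\to d\ne0$. Then $(d_+,d_-)$ belongs to the direction space $L$ of $\mathcal M$. If $d_j\neq0$, the limit of $p_j^k$ must be zero, so $|x_j^k|\to\infty$ along the whole sequence.

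Monotonicity gives $\langle x_+,x'_-\rangle=0$ for all $x,x'\in X^*$. Therefore no solution has a component of sign opposite to the corresponding component of $d$. Since $x^k-\tilde x^k\to0$, the component $x_j^k$ has the sign of $d_j$ whenever $d_j\ne0$ and $k$ is large.

The quadratic form $\langle G,H\rangle$ is nonnegative on $L$ and vanishes at $(d_+,d_-)$. Hence the linear function

$$\ell(G,H)=\langle d_+,H\rangle+\langle d_-,G\rangle$$

vanishes on $L$. By the sign property it also vanishes at solutions, so it vanishes on $\mathcal M$. For large $k$ we obtain $0=\ell(G^k,H^k)=\langle|d|,r^k\rangle$.

Thus $\langle|d|,p^k\rangle$ is eventually a positive constant. But it tends to zero, which is a contradiction. □

### 3.2 Necessity of Infinite Variance

**Theorem 3.3.** *Let Assumption 1.4 hold, fix $\epsilon>0$, and take $\alpha=1$. The Shift Algorithm converges for every system satisfying Assumption 1.1 and every $p^0\in(0,t]^n$ if and only if the density has infinite variance. If the variance is finite, there is an example with $n=2$ and $\|x^k\|\to\infty$.*

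*Proof.* Sufficiency is part of Theorem 3.2. Suppose that the variance is finite. We prescribe a divergent sequence of iterates and then construct a system that generates it.

By Item 4 of Proposition 1.5, we can choose $u_0\in(0,t]$ with $\int_0^{u_0}\chi(s/2)\,ds\le t/4$. Set $v_0=t/4$, and define

$$b_k=\min_{l\le k}\frac{u_l}{2}\,\chi\Big(\frac{u_l}{2}\Big),\qquad u_{k+1}=u_k-\frac{b_k}{\chi(u_k/2)},\qquad v_{k+1}=v_k+\frac{b_k}{t}.$$

The numbers $b_k$ are positive and nonincreasing, and $u_k/2\le u_{k+1}<u_k$. Since $\chi$ is decreasing,

$$\sum_kb_k=\sum_k(u_k-u_{k+1})\,\chi(u_k/2)\le\int_0^{u_0}\chi(s/2)\,ds\le t/4.$$

Thus $v_k\le t/2$, and $\chi'\le-2$ gives $\chi(v_k)\ge t$. Also $u_k\to0$, since otherwise $b_k$ would be bounded away from zero.

Now set

$$p^k=(u_k,v_k),\qquad x^k=\chi(p^{k+1}),\qquad H^k=p^{k+1}-p^k,\qquad G^k=x^k+H^k.$$

The first components of $x^k$ and $H^k$, and hence of $G^k$, are nondecreasing in $k$. Their second components are nonincreasing. Therefore $\langle G^k-G^l,H^k-H^l\rangle\ge0$ for all $k,l$. Moreover,

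$$\langle G^k,H^k\rangle\ge\langle x^k,H^k\rangle=b_k\Big(\frac{\chi(v_{k+1})}{t}-\frac{\chi(u_{k+1})}{\chi(u_k/2)}\Big)\ge0.$$

So the pairs $(G^k,H^k)$ together with $(0,0)$ form a monotone set. Let $\mathcal M$ be a maximal monotone set containing it. Then $0\in X^*$, and Assumption 1.1 holds.

Since $x^k\ge0$, we have $m(-x^k)-p^k=H^k$ and $m(x^k)-p^k=G^k$. By Proposition 2.1, $x^k=x(p^k)$. Its residual is $H^k=p^{k+1}-p^k$. The algorithm started at $p^0$ therefore generates these sequences, and $x_1^k=\chi(u_{k+1})\to\infty$. □

The function $c$ that Theorem 1.2 provides for this example is Lipschitz. We do not claim that it is smooth.

### 3.3 Convergence Rates

**Theorem 3.4.** *Let Assumptions 1.1 and 1.4 hold, and let $\alpha<1$.*

1. *If $p^0=(t,\dots,t)$, then for every $x^*\in X^*$,*
$$\sum_{k\ge0}\|r^k\|^2\le\frac{\min\{t\|x^*\|_1,\ \frac14\|x^*\|^2\}}{\alpha(1-\alpha)}.$$
2. *Suppose that (6) holds on $\mathcal M$ for small residuals, as it does for polyhedral systems. Then, from any $p^0$, both $\|r^k\|$ and $\operatorname{dist}(x^k,X^*)$ are $O(\vartheta^k)$, where*
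$$\vartheta^2=1-\frac{4\alpha(1-\alpha)}{(2+C)^2}.$$
*The factor $\vartheta$ depends on neither $\epsilon$ nor the density.*

*Proof.* The decrease in (10) is at least $\alpha(1-\alpha)D_k\ge\alpha(1-\alpha)\|r^k\|^2$. Summing over $k$ reduces Item 1 to a bound on $D(p^0,g(x^*))$. Definition (7) bounds this by $t\|x^*\|_1$. Since $p^0=g(0)$, Proposition 1.5 also bounds it by $\frac14\|x^*\|^2$.

For Item 2, let $E_k=\inf_{x^*\in X^*}D(p^k,g(x^*))$. Then $E_{k+1}\le E_k-\alpha(1-\alpha)D_k$. For large $k$, (11) gives $E_k\le(1+C/2)^2D_k$, so $E_{k+1}\le\vartheta^2E_k$. The claim follows from $\alpha(1-\alpha)\|r^k\|^2\le E_k$ and (6). □

Near a regular solution, a small fixed $\epsilon$ gives a much better factor. This statement does not need monotonicity.

**Proposition 3.5.** *Let Assumption 1.4 hold, and let $c$ be continuously differentiable with $n+n_q$ components. Let $(x^*,x^*_+,q^*)$ solve (1), with $\sigma=\min_j|x_j^*|>0$. Suppose that the Jacobian $J$ of $(x,q)\mapsto c(x,x_+,q)$ is nonsingular there.*

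*Then there is a constant $K$ such that, for all sufficiently small $\epsilon$, system (2) has a local solution branch through this point for $p$ near $g(x^*)$. On this branch, (3) with $\alpha=1$ converges locally to $g(x^*)$ with asymptotic factor at most $Km'(-\sigma)$.*

*Proof.* At $(x^*,q^*)$ and $p=g(x^*)$, the arguments of $c(x,m(x)-p,q)$ are exactly $(x^*,x^*_+,q^*)$. Its Jacobian in $(x,q)$ therefore differs from $J$ by $O(m'(-\sigma))$, which tends to zero with $\epsilon$.

The implicit function theorem gives the branch $x(p)$, with derivative at $g(x^*)$ bounded by some $K$ independent of small $\epsilon$. The iteration map is $p\mapsto g(x(p))$, and $|g'(x_j^*)|\le m'(-\sigma)$. The chain rule completes the proof. □

This factor is $O(\epsilon^2)$ for the square root function and $O(e^{-2\sigma/\epsilon})$ for the neural network function.

### 3.4 One Newton Step per Shift Update

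For the square root function, we use $\chi(s)=t^2/s-s$ for all $s>0$. Then (7) extends to all positive vectors:

$$D(p,p^*)=\tfrac12\|p-p^*\|^2+t^2\sum_j\Big(\frac{p_j}{p_j^*}-1-\log\frac{p_j}{p_j^*}\Big). \tag{13}$$

We also need a standard inequality [21, Lemma 5.3]:

$$\langle u,w\rangle\ge0\quad\Longrightarrow\quad\|uw\|\le2^{-3/2}\|u+w\|^2. \tag{14}$$

**Theorem 3.6.** *Let Assumption 1.1 hold with $\mathcal M$ affine, and let $m$ be the square root function. From every admissible start, the Newton Shift Algorithm is well defined, and $(G^k,H^k)\to(\bar x_+,\bar x_-)$ for some $\bar x\in X^*$. The linear maps in (9) converge to a nonsingular map from $L$ to $\mathbb R^n$. If $\alpha<1$, then $\|r^k\|\to0$ R-linearly.*

*Proof.* We omit the index $k$ except in $\alpha_k$, and mark the next iterate by a superscript $+$. Put

$$A=G+p,\quad B=H+p,\quad v=AB/t^2-1,\quad\beta=\|v\|^{1/2},\quad\eta=\alpha_k\|\rho\|.$$

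The step rule gives $\alpha_k\le1-10\eta$ and $\eta<1/10$.

*Part 1: the iterates stay centered.* We prove by induction that $p,A,B>0$ and $\beta^2\le0.03$. This holds at the start, where $v=0$.

Let $\hat p=p+r=\min(A,B)>0$. Then $p^+=(1-\alpha_k)p+\alpha_k\hat p>0$. The vectors $A'/A-1$ and $B'/B-1$ have norm at most $\eta$. Hence $A',B'>0$, and $v'=A'B'/t^2-1$ satisfies

$$\|v'\|\le(1+\beta^2)(1+\eta)^2-1\le\beta^2+2.163\,\eta<1/4.$$

Set $u=(B'/A')^{1/2}\Delta G$ and $w=(A'/B')^{1/2}\Delta H$. Monotonicity gives $\langle u,w\rangle\ge0$ on $L$, and (9) becomes $u+w=-tv'/\sqrt{1+v'}$. The homogeneous equation forces $u=w=0$. Since $\dim L=n$, (9) has a unique solution.

For $\tau\in[0,1]$,

$$(A'+\tau\Delta G)(B'+\tau\Delta H)=t^2\big(1+(1-\tau)v'+\tau^2v^+\big),\qquad v^+=uw/t^2.$$

By (14), $\|v^+\|\le\frac{\sqrt2}{3}\|v'\|^2<0.03$. The products above are thus positive for all $\tau\in[0,1]$, so $A^+,B^+>0$. This completes the induction. It also gives

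$$\beta^+\le0.687\,(\beta^2+2.163\,\eta)\le\tfrac18\beta+\tfrac32\eta.$$

By convexity of the cube,

$$(\beta^+)^3\le\tfrac18\beta^3+\tfrac78\big(\tfrac{12}{7}\eta\big)^3\le\tfrac18\beta^3+4.41\,\eta^3. \tag{15}$$

*Part 2: a decreasing quantity.* Fix $x^*\in X^*$ and $p^*=g(x^*)$. We have

$$r+|x|=\max(A,B)-p=t^2(1+v)/\hat p-p.$$

Monotonicity and (5) therefore give $\langle r,|x^*|\rangle\le\langle r,\,t^2(1+v)/\hat p-p\rangle$. Using this and $p+\tau r=\hat p\,(1-(1-\tau)\rho)$, we obtain

$$\begin{aligned}D(p,p^*)-D(p^+,p^*)&=\int_0^{\alpha_k}\big\langle r,\ \chi(p+\tau r)-|x^*|\big\rangle\,d\tau\\&\ge t^2\sum_j\int_0^{\alpha_k}\frac{(1-\tau)\rho_j^2}{1-(1-\tau)\rho_j}\,d\tau-\frac{\alpha_k^2}{2}\|r\|^2-\alpha_kt^2\langle\rho,v\rangle.\end{aligned}$$

The denominators lie in $(0,1+\|\rho\|]$. Also $\hat p_j^2\le A_jB_j\le t^2(1+\beta^2)$, so $\|r\|^2\le t^2(1+\beta^2)\|\rho\|^2$. Consequently,

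$$\frac{D(p,p^*)-D(p^+,p^*)}{t^2}\ge\gamma_k\eta^2-1.05\,\eta\beta^2,\qquad\gamma_k=\frac{1-\alpha_k/2}{\alpha_k+\eta}-\frac12.$$

Let $V=D(p,p^*)/t^2+\beta^3$. By (15) and Young's inequality $\eta\beta^2\le\frac13\eta^3+\frac23\beta^3$,

$$V-V^+\ge(\gamma_k-5\eta)\,\eta^2+\tfrac16\beta^3. \tag{16}$$

Finally, $\alpha_k\le1-10\eta$ gives

$$\gamma_k\ge\frac{1+10\eta}{2(1-9\eta)}-\frac12\ge9.5\,\eta.$$

Hence $V-V^+\ge4\eta^3+\beta^3/6$.

*Part 3: convergence.* It follows that $\eta\to0$ and $\beta\to0$, and the step rule then gives $\rho\to0$. By (13), $p^k$ stays in a compact subset of the open positive orthant. So does $\hat p=p/(1-\rho)$. Therefore $r=\rho\hat p\to0$, and $\max(A,B)=t^2(1+v)/\hat p$ is bounded.

Every accumulation point $(\bar x,\bar p)$ of $(x^k,p^k)$ satisfies $\bar x\in X^*$ and $\bar p(\bar p+|\bar x|)=t^2$. The latter means $\bar p=g(\bar x)$. With $x^*=\bar x$, the nonincreasing sequence $V$ tends to zero, so $p^k\to\bar p$. By the uniqueness in Proposition 2.1, $x^k\to\bar x$.

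The coefficients $A'$ and $B'$ tend to the positive vectors $m(\bar x)$ and $m(-\bar x)$. The argument in Part 1 shows that the limiting linear map is nonsingular.

*Part 4: the rate.* If $\alpha<1$, then $\alpha_k=\alpha$ eventually and $\gamma_k\to1/\alpha-1>0$. By (16), $V-V^+\ge K_1(\eta^2+\beta^3)$ for large $k$, with $K_1>0$ independent of $x^*$.

Subtracting $g(x)(g(x)+|x|)=t^2$ from $\hat p(\hat p+|x|)=t^2(1+v)$, and using $g(x)+|x|\ge t$, gives $\|\hat p-g(x)\|\le t\beta^2$. Also $\|r\|=O(\eta)$. For a solution $x^*$ nearest to $x$, Theorem 1.3 therefore gives $\|p-g(x^*)\|=O(\eta+\beta^2)$.

Both $p$ and $g(x^*)$ tend to $\bar p>0$. By (13), $\inf_{x^*}V\le K_2(\eta^2+\beta^3)$ for large $k$. Thus $\inf_{x^*}V$ decreases geometrically. It is at least $K_1\eta^2$, so $\|r^k\|\to0$ R-linearly. □

This is an interior-point iteration in the shifted variables whose barrier parameter $t^2$ is never reduced. For a given problem and $\epsilon$, its linear systems have bounded condition numbers, even if the solution is nonunique or has biactive components.

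### 3.5 Extension to Semidefinite Systems

Now let $x,G,H,p$ be symmetric $n\times n$ matrices with the trace inner product, and let scalar functions act on eigenvalues. System (1) becomes $(G,H)\in\mathcal M$, $G,H\succeq0$, $\langle G,H\rangle=0$. The residual is $r=G-x_+$, and the shifts satisfy $0\prec p\preceq tI$.

**Theorem 3.7.** *In this setting, let Assumptions 1.1 and 1.4 hold. Then the Shift Algorithm is well defined and $r^k\to0$. The iterates converge to a solution if the density has infinite variance, or if $\mathcal M$ contains a positive definite pair.*

*Proof.* Relations (4) and (5) remain valid. They use only $\langle x_+,x_-\rangle=0$ and the nonnegativity of inner products of positive semidefinite matrices. With $\psi'=-\chi$, define

$$D(p,p')=\operatorname{tr}\psi(p)-\operatorname{tr}\psi(p')+\langle\chi(p'),p-p'\rangle.$$

Item 2 of Proposition 1.5 follows by expansion.

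Let two symmetric matrices $p,p'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\nu_j,v_j)$. The weights $w_{ij}=(u_i^Tv_j)^2$ are doubly stochastic. Expanding the traces gives, wherever the terms are defined,

$$D(p,p')=\sum_{i,j}w_{ij}D(\lambda_i,\nu_j),\qquad\|\varphi(p)-\varphi(p')\|^2=\sum_{i,j}w_{ij}\big(\varphi(\lambda_i)-\varphi(\nu_j)\big)^2 \tag{17}$$

for any scalar function $\varphi$.

With $\varphi=a$, (17) gives $\|a(x)-a(x')\|<\|x-x'\|$ for $x\ne x'$. If $\xi_j$ are the eigenvalues of $x$, then

$$\langle g(x)-p,|x|\rangle\le\sum_j|\xi_j|\big(g(\xi_j)-\lambda_{\min}(p)\big).$$

With these two facts, the proof of Proposition 2.1 applies unchanged.

By (17), we also have $D(p,p')\ge\|p-p'\|^2+\sum w_{ij}\,\omega(|\lambda_i-\nu_j|)$. Together with Item 2, this gives $D(\cdot,p^*)-\|\cdot\|^2$ a supporting affine function at every point. It is therefore convex, and (10) follows as before. Since $|\lambda_i-\nu_j|\le t$, convergence of the $\omega$-sum to zero again forces $r^k\to0$.

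If the variance is infinite, the bound $D(p,p^*)\ge\min_jD(\lambda_{\min}(p),\nu_j)$, with $\nu_j$ the eigenvalues of $p^*$, keeps $\lambda_{\min}(p^k)$ away from zero. If $\mathcal M$ contains a positive definite pair, Case 2 of Theorem 3.2 applies with eigenvalues in place of entries. In both cases $\{x^k\}$ is bounded, and convergence follows as in that theorem. □

## 4 Examples

The following examples can be checked by hand. All use $\alpha=1$.

**Example 4.1 (accuracy at fixed $\epsilon$).** Take $n=1$, $\mathcal M=\{(G,H)\mid H=1\}$, and the square root function with $\epsilon=0.2$. The unshifted system has residual $10^{-2}$. The Shift Algorithm gives $p^{k+1}=0.01/(1+p^k)$. From $p^0=0.1$, the residuals are as follows.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $r^k$ | $-9.1\times10^{-2}$ | $8.2\times10^{-4}$ | $-8.0\times10^{-6}$ | $7.9\times10^{-8}$ |

Each step reduces the residual by a factor of about $\epsilon^2/4$, in agreement with Proposition 3.5.

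**Example 4.2 (no strictly feasible point).** Let $n=2$ and $\mathcal M=\{(G,H)\mid G_1=G_2,\ H_1=-H_2\}$. Then $N$ exchanges the two coordinates, and $X^*=\{x\mid x_1=x_2\ge0\}$.

The unshifted smoothed system has no solution for any $\epsilon>0$. The modulus iteration cycles from every $x^0\ge0$ with $x_1^0\neq x_2^0$. The Shift Algorithm converges for every density in Assumption 1.4, by Theorem 3.2.

Its limit can be computed. Since $a\ge2t$, we have $x^k=N(a(x^k)-2p^k)\ge0$. Thus $r^k=H^k$, and $p_1^k+p_2^k$ is constant. The limit is $\bar x_1=\bar x_2=\chi\big((p_1^0+p_2^0)/2\big)$.

**Example 4.3 (evenness cannot simply be dropped).** Take a continuous positive density with mean zero and $m'(0)>1/2$. For small $\xi>0$, we have $\Delta:=m(0)-m(-\xi)>\xi/2$. Consider the strongly monotone scalar problem

$$H=\Big(1-\frac{\xi}{2\Delta}\Big)G+\frac\xi2.$$

For $p=m(-\xi)$, system (2) has the unique solution $x=0$, with residual $\Delta$. For $p=m(0)$, it has the unique solution $x=-\xi$, with residual $-\Delta$. Update (3) therefore alternates between these two shifts.

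## 5 Conclusions

For solvable maximal monotone systems and even densities, the shift of Wang and Biegler can drive the residual to zero without any reduction of the smoothing factor. The undamped iterates converge on the whole class exactly when the density has infinite variance (Theorems 3.2 and 3.3). Damping gives a linear rate on polyhedral systems (Theorem 3.4). For affine systems and the square root function, one linear solve per update suffices, and the linear systems remain uniformly nonsingular (Theorem 3.6).

We have not tested the algorithms on large models, and we claim no polynomial complexity bound. It remains open whether a correction of the multiplier equations, combined with (3), can produce stationary points of nonconvex programs over (1) at a fixed smoothing factor.
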